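\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rib}{\mathcal{R}_{\mathrm{IB}}}
\newcommand{\mkv}{\leftrightarrow}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{A Greedy Proof of the Information Bottleneck Theorem on General Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a source coding theorem of Pichler and Koliander. For an i.i.d.\ source $(Y,X)$ on arbitrary measurable spaces, the theorem identifies the closure of the achievable region of the Information Bottleneck problem with the closure of its single-letter region. The code is obtained by adding codewords to a codebook until no further codeword brings a noticeable gain. The converse follows from one telescoping identity, applied twice. No coding theorem is assumed, not even for finite alphabets, and no random codebook is used.
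\end{abstract}

\section{Introduction}

The \emph{Information Bottleneck} (IB) method \cite{Tishby} compresses an observation $X$ while retaining information about a second variable $Y$. Its uses in machine learning are surveyed in \cite{Goldfeld}.

The associated coding problem concerns $n$ independent and identically distributed (i.i.d.)\ copies of $(Y,X)$. It asks how large $\frac1n\I(Y^n;f(X^n))$ can be if $f$ takes at most $e^{nR}$ values. For finite alphabets, the answer as $n\to\infty$ is the IB function
\begin{equation*}
  S_{\mathrm{IB}}(R)=\sup\{\I(Y;U): Y\mkv X\mkv U,\ \I(X;U)\le R\},
\end{equation*}
see, e.g., \cite{Ahlswede,Courtade}. Pichler and Koliander \cite{Pichler} proved the corresponding equality of closed regions for arbitrary alphabets. They take both halves of the discrete theorem as given and lift them. To do so, they quantize the conditional distribution of $U$ given $X$, construct a new auxiliary variable that restores the Markov chain, approximate the cells of $f$ by rectangles, and control the resulting changes in entropy.

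Another known approach treats the problem as remote source coding \cite{Dobrushin} under logarithmic loss \cite{Harremoes,Courtade}, \cite[Sec.~III]{Goldfeld}. This passes the work on to a rate-distortion theorem for general sources. That theorem is usually proved by analyzing a random codebook \cite[Ch.~25]{Polyanskiy}. On Polish spaces it can also be derived from the Poisson functional representation, followed by a conversion from variable to fixed length \cite{Li}.

This note proves the theorem of \cite{Pichler}, in its full generality, directly from the definitions. We borrow the logarithmic loss, but a stopping rule takes the place of the rate-distortion theorem: a quantity confined to $[0,K]$ cannot increase $N$ times by more than $K/N$. The code construction does not quantize $X$, so the Markov chain needs no repair, and continuity bounds for entropy do not occur. Apart from basic measure theory, we use the non-negativity of discrete divergence and the weak law of large numbers, the latter only once.

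Greedy selection is an old idea. It underlies Feinstein's maximal codes \cite{Feinstein} and the classical algorithms for covering \cite{Lovasz} and submodular maximization \cite{Nemhauser}. It has been applied to codebook design in \cite{Zhang,Luschgy}, and rate-distortion achievability without random coding is the subject of \cite{Ito}. Our converse is a form of the standard single-letterization. The contribution of this note is the short proof that results from combining these ideas, in particular the proof of Proposition~\ref{pro:oneshot}.

\section{Main Result}

The source $(Y,X)$ takes values in the product of two arbitrary measurable spaces $\cS_Y$ and $\cS_X$. We write $(Y_t,X_t)$, $t=1,2,\dots$, for i.i.d.\ copies and $X^n=(X_1,\dots,X_n)$. The two regions are those of \cite{Pichler}.

\begin{definition}\label{def:R}
The set $\cR$ of \emph{achievable} pairs consists of all $(S,R)\in\mathbb R^2$ for which there are $n\in\mathbb N$, a finite set $\cM$, and a measurable $f\colon\cS_X^n\to\cM$ with
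\begin{equation*}
  \tfrac1n\log|\cM|\le R,\qquad \tfrac1n\I\big(Y^n;f(X^n)\big)\ge S .
\end{equation*}
\end{definition}

\begin{definition}\label{def:Rib}
The set $\Rib$ of \emph{IB-achievable} pairs consists of all $(S,R)\in\mathbb R^2$ for which the law of $(Y,X)$ extends to the law of a Markov chain $Y\mkv X\mkv U$, with $U$ on an arbitrary alphabet, such that
\begin{equation*}
  \I(X;U)\le R,\qquad \I(Y;U)\ge S .
\end{equation*}
\end{definition}

\begin{theorem}[{\cite[Thm.~3]{Pichler}}]\label{thm:main}
For every source $(Y,X)$, the closures $\overline{\Rib}$ and $\overline{\cR}$ coincide.
\end{theorem}

The two inclusions are supplied by Lemmas~\ref{lem:inner} and~\ref{lem:outer}.

\section{Preliminaries}

Logarithms are natural, $0\cdot(-\infty)=0$, and all functions are measurable. A random variable $V$ has alphabet $\cS_V$ and law $\mu_V$. A \emph{quantizer} is a function with finite range. Mutual information and Markov chains have the same meaning as in \cite{Pichler}.

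\begin{definition}\label{def:mi}
The \emph{mutual information} $\I(V;W)$ is the supremum of the discrete mutual information $\I(a(V);b(W))$ over all quantizers $a$ and $b$.
\end{definition}

It is immediate that $\I(V;W)\le\log|\cS_W|$ for finite $\cS_W$, and that for any functions $\alpha$ and $\beta$,
\begin{equation}\label{eq:mono}
  \I\big(\alpha(V);\beta(W)\big)\le\I(V;W).
\end{equation}

\begin{definition}\label{def:markov}
We write $Y\mkv X\mkv U$ if for all measurable sets $A$ and $B$, almost surely,
\begin{equation*}
  \Prb\{Y\in A,U\in B\mid X\}=\Prb\{Y\in A\mid X\}\,\Prb\{U\in B\mid X\}.
\end{equation*}
\end{definition}

This property holds whenever $U$ is a function of $X$. It is preserved when $Y$ and $U$ are replaced by functions of themselves.

If $\cS_V$ is finite, $p_V$ denotes the probability mass function (pmf) of $V$. For arbitrary $W$, we then let $p_{V|W}(v|W)$ be a version of $\Prb\{V=v\mid W\}$. Since only finitely many null sets are involved, we may take $p_{V|W}(\cdot|w)$ to be a pmf for every $w$. Its entropy is at most $\log|\cS_V|$, so
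\begin{equation}\label{eq:integrable}
  \E\big|\log p_{V|W}(V|W)\big|\le\log|\cS_V| .
\end{equation}

We need one fact about Definition~\ref{def:mi}, the integral formula of Gelfand, Yaglom, Perez, and Dobrushin (see \cite[Ch.~2]{Pinsker}). A proof is included for completeness.

\begin{lemma}\label{lem:density}
If $\mu_{VW}$ has a density $\rho$ with respect to $\nu:=\mu_V\times\mu_W$, then $\I(V;W)=\E[\log\rho(V,W)]$. In particular, for finite $\cS_V$,
\begin{equation}\label{eq:finite}
  \I(V;W)=\E\bigg[\log\frac{p_{V|W}(V|W)}{p_V(V)}\bigg].
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi(r)=r\log r$ is convex, continuous, and bounded below on $[0,\infty)$, and $\E[\log\rho(V,W)]=\int\varphi(\rho)\,d\nu$. For quantizers $a,b$, let $\rho_{ab}$ be the conditional expectation of $\rho$ under $\nu$ given $(a,b)$. By Jensen's inequality,
\begin{equation*}
  \I\big(a(V);b(W)\big)=\int\varphi(\rho_{ab})\,d\nu\le\int\varphi(\rho)\,d\nu .
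\end{equation*}
Linear combinations $s$ of indicators of measurable rectangles are dense in $L^1(\nu)$. Each such $s$ is a function of some pair $(a,b)$, and then $\|\rho_{ab}-\rho\|_1\le2\|s-\rho\|_1$. Hence some sequence of functions $\rho_{ab}$ tends to $\rho$ in $L^1(\nu)$, and a subsequence does so almost everywhere. Fatou's lemma gives $\I(V;W)\ge\int\varphi(\rho)\,d\nu$.
\end{proof}

\section{Proof of $\Rib\subseteq\overline{\cR}$}

We first bound the information that an encoder with at most $N$ values can retain from a single observation.

\begin{proposition}\label{pro:oneshot}
Let $Y\mkv X\mkv U$, where $\cS_X$ is arbitrary, $\cS_Y$ and $\cS_U$ are finite, and $p_Y$ and $p_U$ are strictly positive. Put
\begin{equation*}
  K:=\max_y\log\frac1{p_Y(y)},\qquad
  \imath(x,u):=\log\frac{p_{U|X}(u|x)}{p_U(u)} .
\end{equation*}
For every integer $N\ge1$ and every $\gamma\in\mathbb R$, there is a function $f\colon\cS_X\to\cM$ with $|\cM|\le N$ and
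\begin{equation}\label{eq:oneshot}
  \I\big(Y;f(X)\big)\ge\I(Y;U)-K\Big(\Prb\{\imath(X,U)>\gamma\}+\frac{e^\gamma}{N}\Big).
\end{equation}
\end{proposition}

\begin{remark}
Each letter $u$ provides a prediction $p_{Y|U}(\cdot|u)$ of $Y$. We score it by the logarithmic loss that it saves, on average given $X=x$, compared with the prior $p_Y$. The encoder sends the best letter in its codebook, and the codebook grows until no single letter improves the mean score by much. A change of measure then shows that $U$ itself cannot improve it by much. Random coding gives distortion bounds of the same shape as \eqref{eq:oneshot} with a sharper last term \cite[Ch.~25]{Polyanskiy}, but $e^\gamma/N$ is enough for our purpose.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{pro:oneshot}]
Adjoin a new letter $\star$ to $\cS_U$. Let $q_\star:=p_Y$ and $q_u:=p_{Y|U}(\cdot|u)$ for $u\in\cS_U$. The score of $v\in\cS_U\cup\{\star\}$ is
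\begin{equation*}
  h_v(x):=\sum_y p_{Y|X}(y|x)\log\frac{q_v(y)}{p_Y(y)}\in[-\infty,K],
\end{equation*}
so that $h_\star=0$. Suppose that $V$ takes values in $\cS_U\cup\{\star\}$ and that $Y\mkv X\mkv V$. Definition~\ref{def:markov} gives $\E[p_{Y|X}(y|X)\,p_{V|X}(v|X)]=p_{YV}(y,v)$, and therefore
\begin{align}
  \E[h_V(X)]&=\sum_{y,v}p_{YV}(y,v)\log\frac{q_v(y)}{p_Y(y)}\nonumber\\
  &=\I(Y;V)-\sum_v p_V(v)\,\mathrm D\big(p_{Y|V}(\cdot|v)\,\big\|\,q_v\big)\nonumber\\
  &\le\I(Y;V),\label{eq:score}
\end{align}
where $\mathrm D$ is the Kullback--Leibler divergence and letters with $p_V(v)=0$ are omitted. Equality holds for $V=U$.

For a codebook $\cM\subseteq\cS_U\cup\{\star\}$ that contains $\star$, the best score $g_\cM:=\max_{v\in\cM}h_v$ takes values in $[0,K]$. Start from $\cM=\{\star\}$. As long as there is a letter whose addition raises $\E[g_\cM(X)]$ by more than $K/N$, add one such letter. After $N$ additions the expectation would exceed $K$, so the process stops with $|\cM|\le N$. For this final codebook, the gains
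\begin{equation*}
  \Delta_u:=\max\{h_u,g_\cM\}-g_\cM
\end{equation*}
take values in $[0,K]$ and satisfy
\begin{equation}\label{eq:stop}
  \E[\Delta_u(X)]\le K/N\qquad\text{for all }u\in\cS_U .
\end{equation}

Let $f(x)$ be the first $v\in\cM$, in a fixed order, with $h_v(x)=g_\cM(x)$. Applying \eqref{eq:score} to $V=U$ and to $V=f(X)$, we find
\begin{align}
  &\I(Y;U)-\I\big(Y;f(X)\big)\le\E\big[h_U(X)-g_\cM(X)\big]\nonumber\\
  &\quad\le\sum_u\E\big[p_{U|X}(u|X)\,\Delta_u(X)\big]\nonumber\\
  &\quad\le K\,\Prb\{\imath(X,U)>\gamma\}+e^\gamma\sum_u p_U(u)\,\E[\Delta_u(X)].\label{eq:change}
\end{align}
In \eqref{eq:change} we used $\Delta_u\le K$ where $\imath(X,u)>\gamma$, and $p_{U|X}(u|X)\le e^\gamma p_U(u)$ elsewhere. Inserting \eqref{eq:stop} yields \eqref{eq:oneshot}.
\end{proof}

The first inclusion follows by applying this bound to a block of source letters.

\begin{lemma}\label{lem:inner}
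Every IB-achievable pair lies in $\overline{\cR}$.
\end{lemma}

\begin{proof}
Let $(S,R)\in\Rib$ with $U$ as in Definition~\ref{def:Rib}, and let $\eps>0$. Definition~\ref{def:mi} provides quantized variables $\hat Y=a(Y)$ and $\hat U=b(U)$ with $\I(\hat Y;\hat U)\ge S-\eps$. After changing $a$ and $b$ on null sets, all their values have positive probability. We have $\hat Y\mkv X\mkv\hat U$ and, by \eqref{eq:mono}, $0\le\I(X;\hat U)\le R$. Let $K$ and $\imath$ be the quantities of Proposition~\ref{pro:oneshot} for $(\hat Y,X,\hat U)$.

For $n$ i.i.d.\ copies of $(Y,X,U)$, almost surely,
\begin{multline*}
  \Prb\{\hat Y^n=y^n,\hat U^n=u^n\mid X^n\}\\
  =\prod_{t=1}^n p_{\hat Y|X}(y_t|X_t)\,p_{\hat U|X}(u_t|X_t),
\end{multline*}
since both sides have the same integral over each event $\{X^n\in A_1\times\dots\times A_n\}$. Thus Proposition~\ref{pro:oneshot} applies to $(\hat Y^n,X^n,\hat U^n)$, with $nK$ in place of $K$ and $\sum_t\imath(x_t,u_t)$ in place of $\imath$. Choose
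\begin{equation*}
  \gamma=n(R+\eps),\qquad N=\big\lfloor e^{n(R+2\eps)}\big\rfloor\ge\tfrac12e^{n(R+2\eps)} .
\end{equation*}
We obtain $f\colon\cS_X^n\to\cM$ with $\frac1n\log|\cM|\le R+2\eps$. By \eqref{eq:mono}, \eqref{eq:oneshot}, and $\I(\hat Y^n;\hat U^n)=n\,\I(\hat Y;\hat U)$,
\begin{align*}
  \tfrac1n\I\big(Y^n;f(X^n)\big)&\ge\tfrac1n\I\big(\hat Y^n;f(X^n)\big)\\
  &\ge S-\eps-K\big(\delta_n+2e^{-n\eps}\big),
\end{align*}
where $\delta_n:=\Prb\{\frac1n\sum_t\imath(X_t,\hat U_t)>R+\eps\}$. The summands are i.i.d., integrable by \eqref{eq:integrable}, and have mean $\I(X;\hat U)\le R$ by \eqref{eq:finite}. The weak law of large numbers gives $\delta_n\to0$. Taking $n$ large shows that $(S-2\eps,R+2\eps)\in\cR$, and $\eps$ was arbitrary.
\end{proof}

\section{Proof of $\cR\subseteq\overline{\Rib}$}

This direction rests on the following form of the chain rule. A pair such as $(T,Z^{T-1})$ takes values in the disjoint union of the spaces $\{t\}\times\cS_Z^{t-1}$, where $Z^0$ is a constant.

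\begin{proposition}\label{pro:chain}
Let $Z_1,\dots,Z_n$ be i.i.d.\ on an arbitrary alphabet $\cS_Z$, and let $M$ be a random variable with finite alphabet on the same probability space. If $T$ is uniform on $\{1,\dots,n\}$ and independent of $(Z^n,M)$, then
\begin{equation*}
  \I\big(Z_T;(T,Z^{T-1},M)\big)=\tfrac1n\I(Z^n;M).
\end{equation*}
\end{proposition}

\begin{remark}
Single-letterization with time sharing is the usual converse for finite alphabets (cf.\ \cite{Ahlswede}), and \cite[Rmk.~3]{Pichler} points out that it is also available for general $\cS_X$. We arrange it so that both bounds come from Proposition~\ref{pro:chain}. Conditional mutual information is then not needed, and the only data processing inequality used is the trivial one, \eqref{eq:mono}.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{pro:chain}]
Write $p_t:=p_{M|Z^t}$, with $p_0=p_M$. The letter $Z_T$ is independent of $V:=(T,Z^{T-1})$. Let $\lambda$ be the product of $\mu_{Z_T}$, $\mu_V$, and the counting measure on $\cS_M$. At the point $(z_t,(t,z^{t-1}),m)$, the joint law of $(Z_T,V,M)$ has $\lambda$-density $p_t(m|z^t)$, while $\mu_{Z_T}\times\mu_{VM}$ has $\lambda$-density $p_{t-1}(m|z^{t-1})$. By \eqref{eq:integrable}, the second density is positive almost surely under the joint law. Hence Lemma~\ref{lem:density} applies with $\rho$ equal to the quotient of the two densities, and
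\begin{multline*}
  \I\big(Z_T;(V,M)\big)\\
  =\frac1n\sum_{t=1}^n\E\big[\log p_t(M|Z^t)-\log p_{t-1}(M|Z^{t-1})\big].
\end{multline*}
All terms are integrable by \eqref{eq:integrable}. The sum telescopes to $\E[\log p_n(M|Z^n)-\log p_M(M)]$, which equals $\I(Z^n;M)$ by \eqref{eq:finite}.
\end{proof}

The second inclusion now follows, even without the closure.

\begin{lemma}\label{lem:outer}
Every achievable pair lies in $\Rib$.
\end{lemma}

\begin{proof}
Let $(S,R)\in\cR$ with $n$ and $f$ as in Definition~\ref{def:R}. Put $Z_t:=(Y_t,X_t)$ and $M:=f(X^n)$. Take $T$ uniform on $\{1,\dots,n\}$ and independent of $Z^n$, and define
\begin{equation*}
  U:=(T,Y^{T-1},M).
\end{equation*}
The pair $(Y_T,X_T)$ has law $\mu_{YX}$ and is independent of $W:=(T,(Z_t)_{t\ne T})$. In particular, $\Prb\{Y_T\in A\mid X_T,W\}=\Prb\{Y_T\in A\mid X_T\}$ almost surely. Since $U$ is a function of $(X_T,W)$, multiplying this identity by the indicator of $\{U\in B\}$ and conditioning on $X_T$ gives $Y_T\mkv X_T\mkv U$.

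Proposition~\ref{pro:chain}, applied to $Y_1,\dots,Y_n$, yields
\begin{equation*}
  \I(Y_T;U)=\tfrac1n\I(Y^n;M)\ge S .
\end{equation*}
Using \eqref{eq:mono} and then Proposition~\ref{pro:chain} for $Z_1,\dots,Z_n$, we also get
\begin{align*}
  \I(X_T;U)&\le\I\big(Z_T;(T,Z^{T-1},M)\big)\\
  &=\tfrac1n\I(Z^n;M)\le\tfrac1n\log|\cM|\le R .
\end{align*}
The law of $(Y_T,X_T,U)$ therefore satisfies Definition~\ref{def:Rib}.
\end{proof}

Lemmas~\ref{lem:inner} and~\ref{lem:outer} give $\cR\subseteq\Rib\subseteq\overline{\cR}$. Taking closures proves Theorem~\ref{thm:main}.

\end{document}
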